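# The value of adaptivity in scratch games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a scratch game, rewards are drawn without replacement from a finite list of tickets. Féraud and Urvoy (2012) compare their bandit algorithm with two policies that know the means: the best static policy, and a greedy policy which they call optimal. We determine how much a player who knows the lists, but not their order, can improve on these benchmarks. The worst-case ratio of expected gains is exactly 2 for both. If no ticket holds more than a fraction $1/m$ of its game's total reward, the ratio is an explicit constant $\gamma_m=1+(\alpha+o(1))/\sqrt m$, where $\alpha\approx0.8399$ is Shepp's constant. For $K\ge2$ games with rewards in $[0,1]$ and total reward at most $W\ge1$ each, the worst-case additive loss of both benchmarks is $\Theta(K\sqrt W)$. An index policy that knows the lists loses at most $\sqrt{6W}$ at all times simultaneously, and no horizon-free policy improves this order. The proofs rest on two Wald inequalities for drawing without replacement.

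**Keywords:** multi-armed bandits, drawing without replacement, Wald's identity, adaptivity gap, Gittins index

## 1. Introduction

In the classical stochastic bandit problem, a player who knows the reward distributions has nothing left to decide: the best arm should be played at every step. In the scratch games of Féraud and Urvoy (2012), each arm is a finite list of tickets, and every draw changes what remains. Even an informed player then faces a sequential problem. Féraud and Urvoy propose two solutions. The optimal static policy OS exhausts the games in order of decreasing mean. The policy O always plays a game with the highest remaining mean. They call O optimal, observe that O and OS are close on their data, and measure the regret of their algorithm UCBWR against OS. How far are these benchmarks from the true optimum?

The question matters when rewards are rare. A campaign that has already reached its few interested customers should be stopped, and one that has not reached them becomes more valuable with every message. A regret computed from the means and the numbers of plays does not see this effect.

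In this paper, we answer the question for a player who knows the contents of each game but not the order of its tickets. Rewards lie in $[0,1]$.

- The optimum is at most twice the gain of OS. The factor improves to $\gamma_m$ when no ticket holds more than a fraction $1/m$ of its game's total (Theorem 2).
- These factors are exact, even against O and with binary rewards. Over rewards in $[0,1]$, no policy that knows only the sizes and the means has a better guarantee (Theorem 4).
- If each game's total is at most $W$, a Gittins index policy is within $\sqrt{6W}$ of the optimum at every time, whatever the number and the sizes of the games (Theorem 3).
- For $W\ge1$, every horizon-free policy can be made to lose order $\sqrt W$, while O and OS can lose order $K\sqrt W$ on $K\ge2$ games (Theorem 5).

## 2. Related works

Féraud and Urvoy (2012) bound the number of suboptimal plays of UCBWR using the inequality of Serfling (1974). Their sequel (Féraud and Urvoy, 2013) adds unknown starting dates, adversarial rewards and a Bayesian algorithm. Bardenet and Maillard (2015) and Waudby-Smith and Ramdas (2020) give time-uniform concentration bounds for drawing without replacement. We need a different kind of estimate, whose error is proportional to the expected number of draws.

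Optimal stopping for one urn with values $\pm1$ goes back to Shepp (1969), who found the constant $\alpha$; see also Boyce (1973) and Glover (2019). Searching one region for prey is classical too (Starr, 1974; Green, 2004), and its [asymptotics for beta and Weibull capture times](https://www.cambridge.org/core/product/BF1106A4DB892C31A1B50BB0751C91F0) have been studied. We claim no novelty for that one-region problem. Lemma 1 and Proposition 1 prove what we need about it, the latter with a discrete analogue of Shepp's martingale.

Scratch games with known contents are finite-horizon Markovian bandits. For that class, Ma (2014) obtains $4/27$ of the optimum. For Bayesian bandits, Goel et al. (2009) give constant-factor index policies, and Guha and Munagala (2013) obtain $1/2-\varepsilon$ of the optimum. All these policies are adaptive. For scratch games, we obtain $1/2$ with a static policy that ignores the horizon, and a ratio tending to one, as the optimal gain grows, with an index policy.

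The index is that of Gittins (1979). Our analysis starts from the prevailing charges of Weber (1992), and the new step is a square-root bound on the loss at the horizon. We are not aware of earlier statements of Theorems 1–5.

## 3. Problem setup: scratch games with known contents

There are $K$ games. Game $i$ is a fixed list of $N_i$ tickets with values in $[0,1]$. It has mean $\mu_i$, variance $\sigma_i^2\le\mu_i$ and *pool* $W_i=N_i\mu_i$. Let $N=\sum_iN_i$. The lists are shuffled uniformly and independently. At each step, the player chooses a game that is not exhausted and receives the value of its next ticket.

Thus $\mu_i$ is the mean of the finite list, as it is in Féraud and Urvoy's definition of O and in their use of Serfling's inequality. If the tickets were generated independently from some law, our statements hold conditionally on the unordered lists.

For an integer $m\ge1$, a game is *$m$-spread* if no ticket exceeds $W_i/m$. Every game is 1-spread. A binary game with at least $m$ winning tickets is $m$-spread.

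Policies may be randomized. Let $n_i(t)$ be the number of plays of game $i$ in the first $t\le N$ steps, and let $G_P(t)$ be the expected gain of policy $P$. Put
$$G^*(t)=\max_P G_P(t),$$
where $P$ may depend on $t$ and on the unordered lists. A policy is *horizon-free* if it does not depend on $t$. The static policy earns
$$G_{OS}(t)=\max\Big\{\sum_i a_i\mu_i:\ 0\le a_i\le N_i,\ \sum_i a_i=t\Big\}.\tag{1}$$

To see that O is not optimal, take $t=2$ and two binary games:

- game one has 2 tickets, of which 1 wins;
- game two has 5 tickets, of which 3 win.

Policy O starts with game two and earns $\frac35+\frac35\cdot\frac12+\frac25\cdot\frac34=1.2$. Starting with game one and switching after a win earns $\frac12+\frac12\cdot\frac35+\frac12\cdot1=1.3$. In particular, the identity $G_P(t)=\sum_i\mu_iE[n_i(t)]$ fails for fixed lists.

All stopping times below may use independent randomness and the identities of the tickets already drawn. Fix the policy's randomness and the orders of all games other than $i$. Whether the policy takes a $(k+1)$-th ticket from game $i$ by time $t$ then depends only on the first $k$ tickets of that game. Hence $n_i(t)$ is a stopping time for game $i$.

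## 4. Wald inequalities for drawing without replacement

### 4.1. The constants $\gamma_m$

Let $U$ be uniform on $[0,1]$. Set $v_0=0$ and, for $k\ge1$ and $z\ge0$,
$$w_k(z)=1-\frac z{k+1}+E\big[v_{k-1}(zU^{1/k})\big],\qquad v_k=\max(w_k,0).\tag{2}$$
By induction, $w_k$ is continuous and decreases strictly from $k$ to $-\infty$. Let $b_k$ be its zero, let $b_0=0$, and define
$$\gamma_m=b_m/m.$$
Then $\gamma_1=2$. Next, $b_2$ solves $b^3-3b^2=4$, so $\gamma_2\approx1.678$.

**Lemma 1.** *Reveal $m$ independent uniform points of $[0,1]$ from left to right, and let $C(T)$ count those in $[0,T]$. Every stopping time $T\in[0,1]$ satisfies $E[C(T)]\le b_mE[T]$. Equality holds for the rule $T^*$ that stops at the first point $u$ with $b_m(1-u)\ge b_k$, where $k$ is the number of points beyond $u$.*

**Proof.** Place $k$ uniform points in an interval of length $z$. Each point found pays 1, and each unit of length searched costs 1. We show by induction that the best expected net gain is $v_k(z)$.

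The labels, read from left to right, are independent of the ordered positions. We may condition on them and on any other randomness, so that the rule is deterministic.

The first point is at expected distance $z/(k+1)$. The length beyond it is distributed as $zU^{1/k}$, and the other points are uniform there. Reaching the first point and continuing optimally therefore earns $w_k(z)$.

A general rule gives up, if it has found nothing, when some length $y\le z$ is left. It earns at most
$$w_k(z)-(y/z)^kw_k(y).$$
If $w_k(y)\ge0$, this is at most $w_k(z)$. Otherwise it is at most $w_k(z)-w_k(y)\le0$. This completes the induction.

Now take $k=m$ and $z=b_m$, and rescale. The best net gain is $w_m(b_m)=0$, and $T^*$ attains it. ∎

Let $R(x)=\int_0^\infty e^{xu-u^2/2}\,du$, so that $R'=1+xR$. The function $R-xR'$ decreases strictly for $x>0$, is positive at 0, and equals $-1$ at 1. Its positive zero is Shepp's constant, which solves $\alpha=(1-\alpha^2)R(\alpha)$. It is the unique maximizer of $x/R(x)$.

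**Proposition 1.** *As $m\to\infty$, $\gamma_m=1+(\alpha+o(1))/\sqrt m$.*

**Proof.** Let $Z_m=z$ and $Z_{k-1}=Z_kU_k^{1/k}$, with independent uniform $U_k$, and put $Y_k=Z_k-k$. The index $k$ runs downwards. By (2),
$$v_m(z)=\max_\kappa E[Y_\kappa]-(z-m),\tag{3}$$
where $\kappa\in\{m,\dots,0\}$ ranges over stopping indices. Define
$$h_k(z)=z\int_0^1e^{zs}(1-s)^k\,ds=\frac{k!}{z^k}\sum_{j>k}\frac{z^j}{j!}.$$
The series shows that $h_k$ is increasing and convex, and that $E[h_{k-1}(zU^{1/k})]=h_k(z)$. So $h_k(Z_k)$ is a martingale. Substituting $s=u/\sqrt k$ and using $e^s(1-s)\le e^{-s^2/2}$, dominated convergence gives
$$h_k(k+x_k\sqrt k)/\sqrt k\to R(x)\quad\text{whenever }x_k\to x.\tag{4}$$
Put $c^*=\alpha/R(\alpha)=1/R'(\alpha)$.

*Lower bound.* Let $z=m+x\sqrt m$ with $0<x<\alpha$. Stop at the first index $\kappa$ with $Y_\kappa\ge\alpha\sqrt\kappa$, which exists because $Y_0\ge0$. Since $Y$ rises by at most 1 per step, $Y_\kappa\le\alpha\sqrt\kappa+2$. By (4), uniformly in $\kappa\le m$,
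$$c^*h_\kappa(Z_\kappa)\le\alpha\sqrt\kappa+o(\sqrt m)\le Y_\kappa+o(\sqrt m).$$
Taking expectations gives $E[Y_\kappa]\ge(c^*R(x)-o(1))\sqrt m$. Since $c^*R(x)>x$, equation (3) gives $v_m(z)>0$ for large $m$. Thus $b_m>m+x\sqrt m$.

*Upper bound.* First, $b_k-k$ is nondecreasing. Indeed, apply the rule $T^*$ for $k$ points while ignoring an additional point. That point is found with probability $E[T^*]$, so Lemma 1 gives $b_{k+1}\ge b_k+1$.

Fix $x>\alpha$ and let $c=1/R'(x)<c^*$. The strictly concave function $y-cR(y)$ has its maximum $d>0$ at $y=x$. Let
$$d_k=\max_{z\ge0}\{z-k-c\,h_k(z)\},$$
attained at $z_k$. By (4) and concavity, $d_k=(d+o(1))\sqrt k$ and $z_k=k+(x+o(1))\sqrt k$.

Let $l$ be the smallest integer $l\ge m$ with $d_l=\max_{k\le l}d_k$. The asymptotics of $d_k$ show that $l$ exists and that $l/m\to1$. Starting from $Z_l=z_l$, every stopping index satisfies
$$E[Y_\kappa]\le c\,E[h_\kappa(Z_\kappa)]+d_l=c\,h_l(z_l)+d_l=z_l-l.$$
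So $v_l(z_l)=0$, and $b_m-m\le b_l-l\le z_l-l=(x+o(1))\sqrt m$. ∎

### 4.2. Two inequalities

Let $X_1,\dots,X_n$ be drawn without replacement from $x_1,\dots,x_n$, a list with mean $\mu$ and variance $\sigma^2$. Write $S_k=X_1+\dots+X_k$.

**Theorem 1.** *Let $\tau\in\{0,\dots,n\}$ be a stopping time.*

*(a) If $0\le x_j\le n\mu/m$ for all $j$, then*
$$E[S_\tau]\le\gamma_m\,\frac n{n+1}\,\mu\,E[\tau].$$

*(b) For arbitrary real values, if $\tau\le\rho n$ with $\rho\le1$, then*
$$\big|E[S_\tau]-\mu E[\tau]\big|\le2\sigma\sqrt{\frac{\rho}{n+1}}\;E[\tau].$$

With $m=1$, part (a) applies to every nonnegative list. It is then an equality when there is a single winning ticket and we stop on finding it. The same example shows that the constant 2 in (b) cannot be lowered below 1.

**Proof.** (a) We may assume $\mu>0$, which forces $n\ge m$. Let $p_j$ be the probability that ticket $j$ is drawn by time $\tau$. Let $B$ index $m$ largest values of $p_j$. The bounds on $x_j$ give
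$$E[S_\tau]=\sum_jx_jp_j\le\frac{n\mu}m\sum_{j\in B}p_j.$$

Generate the order by giving each ticket an independent uniform time in $[0,1]$. Let $T$ be the time of the $\tau$-th ticket, with $T=0$ if $\tau=0$. The order statistics are independent of the order, so $E[T]=E[\tau]/(n+1)$.

Regard the times of the tickets outside $B$ as independent randomness. Then $T$ is a stopping time for the $m$ points of $B$. Lemma 1 gives $\sum_{j\in B}p_j\le b_mE[\tau]/(n+1)$, which proves (a).

(b) Let $E_k$ denote expectation given the first $k$ draws and the independent randomness. For $k<n$, let $M_k$ be the remaining mean, and let
$$\theta_k=\frac{E_k[(\tau-k)^+]}{n-k}$$
be the expected fraction of the remaining tickets that will be drawn. The ratio $(\tau-k)^+/(n-k)$ is nonincreasing in $k$. So $\theta$ is a supermartingale with values in $[0,\rho]$.

Put $D_k=\theta_k-E_{k-1}[\theta_k]$, which vanishes when $\tau<k$. We use the usual energy estimate for bounded supermartingales. The function $\varphi(y)=2\rho y-y^2$ increases on $[0,\rho]$, so
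$$E_{k-1}[\varphi(\theta_k)]\le\varphi(\theta_{k-1})-E_{k-1}[D_k^2].$$
Summing gives
$$E\sum_{k=1}^{n-1}D_k^2\le E[\varphi(\theta_0)]\le\frac{2\rho E[\tau]}n.\tag{5}$$

We have $E[S_\tau]=E\sum_{k<\tau}M_k$ and $(n-k)(M_k-M_{k-1})=M_{k-1}-X_k$. Summation by parts yields
$$E[S_\tau]-\mu E[\tau]=\sum_{k=1}^{n-1}E\big[(M_k-M_{k-1})(\tau-k)^+\big]=\sum_{k=1}^{n-1}E\big[(M_{k-1}-X_k)\theta_k\big].$$
Both $M_{k-1}-X_k$ and $D_k$ have conditional mean zero. The last sum therefore equals
$$E\sum_{k=1}^{n-1}\mathbf 1\{k\le\tau\}(\mu-X_k)D_k.$$
Part (a) with $m=1$, applied to the values $(x_j-\mu)^2$, gives
$$E\sum_{k\le\tau}(X_k-\mu)^2\le\frac{2n}{n+1}\sigma^2E[\tau].$$
The Cauchy–Schwarz inequality and (5) finish the proof. ∎

## 5. Policies for scratch games

### 5.1. The static and greedy policies

**Theorem 2.** *If all games are $m$-spread, then for every $t\le N$,*
$$G_{OS}(t)\le G_O(t)\le G^*(t)\le\min\Big\{\gamma_m\,G_{OS}(t),\ G_{OS}(t)+2\sum_i\sqrt{W_i}\Big\}.$$

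**Proof.** For any policy, the vector $(E[n_i(t)])_i$ is feasible in (1). Theorem 1(a), applied to each game, gives the multiplicative bound. Theorem 1(b) with $\rho=1$ gives
$$\Big|G_P(t)-\sum_i\mu_iE[n_i(t)]\Big|\le\sum_i\frac{2\sigma_iE[n_i(t)]}{\sqrt{N_i+1}}\le2\sum_i\sqrt{W_i},\tag{6}$$
and hence the additive bound.

The first inequality is the standard policy improvement argument, by induction on $t$ over all sets of games. Suppose that O first plays game $i$. Some optimal integer allocation in (1) has $a_i\ge1$. After the draw, decreasing $a_i$ by one gives a feasible allocation for the remaining $t-1$ steps. Its expected value is $G_{OS}(t)-\mu_i$, because the remaining mean is a martingale. By induction, O earns at least this much after its first step. ∎

**Corollary.** *For any policy $P$, let $R_P(t)=G_{OS}(t)-\sum_i\mu_iE[n_i(t)]$. Then*
$$G^*(t)-G_P(t)\le R_P(t)+4\sum_i\sqrt{W_i}.$$

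This converts bounds on numbers of plays, the kind sought for UCBWR, into bounds on the actual loss against the true optimum.

**Proof.** Combine (6) with the additive bound of Theorem 2. ∎

### 5.2. An index policy

For a nonempty list $A$ of remaining tickets, and a price $\lambda$ per ticket, define
$$\nu(A)=\max_{\tau\ge1}\frac{E[S_\tau]}{E[\tau]},\qquad V_\lambda(A)=\max_{\tau\ge0}E[S_\tau-\lambda\tau].$$
With $V_\lambda(\emptyset)=0$ and $X$ a uniform ticket of $A$,
$$V_\lambda(A)=\max\{0,\ E[X-\lambda+V_\lambda(A\setminus X)]\}.\tag{7}$$
The second term is nonnegative exactly when $\lambda\le\nu(A)$, and positive exactly when $\lambda<\nu(A)$. For a binary game, this recursion has at most $(N_i+1)(W_i+1)$ states. The policy GI is given in Figure 1.

> While some ticket remains:
>
> - evaluate $\nu(A_i)$ for each nonempty remaining list $A_i$;
> - play a game with the largest index;
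> - remove the revealed ticket from its list.
>
> **Figure 1:** The policy GI. It uses the contents of the games but not the horizon.

**Theorem 3.** *If all rewards lie in $[0,1]$ and all pools are at most $W$, then for every $t\le N$,*
$$G^*(t)-G_{GI}(t)\le\min\Big\{\sqrt{6W},\ \sqrt{3\,G_{GI}(t)}\Big\}.$$

The first bound does not depend on $K$, on $t$ or on the sizes $N_i$. The second shows that the ratio to the optimum tends to one as the optimal gain grows.

**Proof.** All policies agree at $t=N$, so let $t<N$.

*Step 1: charges (Weber, 1992).* Let the *charge* $\lambda_i$ of a game be the smallest index it has had so far, including its current one. After $s$ steps, put
$$H_s=\sum_iV_{\lambda_i}(A_i).$$
Let $\Lambda_s$ be the charge of the next game played, and $X_{s+1}$ its reward. We have $H_0=0$ and $H_s\ge0$.

Updating a charge after a draw does not change $V_{\lambda_i}(A_i)$: if the charge falls, this value is zero under both the old and the new charge. Since $\lambda_i\le\nu(A_i)$, equation (7) gives, for every policy,
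$$E_s[X_{s+1}-\Lambda_s+H_{s+1}-H_s]=0,\tag{8}$$
where $E_s$ conditions on the history and the choice of the next game. Hence
$$G_P(t)=E\sum_{s<t}\Lambda_s-E[H_t].$$

Under GI, the game played has the largest charge, and every other game has index equal to its charge. This holds initially. If the index of the played game exceeds its charge after the draw, its charge is unchanged and its index is strictly the largest, so it is played again. Otherwise all indices equal their charges.

Each game's charges form a nonincreasing sequence determined by its order. So under GI the sequence $\Lambda_s$ is nonincreasing, and its first $t$ terms are the $t$ largest charges of all games. No policy collects a larger sum. Therefore
$$G^*(t)-G_{GI}(t)\le E[H_t],\tag{9}$$
where from now on $H$ is computed under GI.

*Step 2: the growth of $H^2$.* Consider the list $A$ played at step $s+1$. Let it have $r$ tickets, mean $M$, variance $\sigma^2$ and charge $\lambda$. By Step 1, $H_s=V_\lambda(A)$ and $H_{s+1}=V_\lambda(A\setminus X_{s+1})$.

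Changing one ticket's value by $\eta$ changes $V_\lambda$ by at most $|\eta|$. Thus $H_{s+1}$ is a 1-Lipschitz function of $X_{s+1}$, and its conditional variance is at most $\sigma^2$.

Put $a=\lambda-M$ and $\delta=\nu(A)-M$. By (8), $E_s[H_{s+1}]=H_s+a\ge0$. If $a\le0$, then $(H_s+a)^2\le H_s^2$. If $a>0$, the definition of $\nu$ gives $H_s\le r(\delta-a)$, so
$$(H_s+a)^2-H_s^2\le2r\delta a-(2r-1)a^2\le\frac{r^2\delta^2}{2r-1}\le\frac{4r^2\sigma^2}{(2r-1)(r+1)}\le2\sigma^2.$$
The third inequality is Theorem 1(b). Since $\sigma^2\le M$, in both cases
$$E_s[H_{s+1}^2]\le H_s^2+3E_s[X_{s+1}].\tag{10}$$
Summing from $s=0$ gives $E[H_t^2]\le3G_{GI}(t)$.

*Step 3: only a final window matters.* Define the stopping time
$$s_0=\min\{s\le t:\ H_s=0\text{ and }\Lambda_s(t-s)\le2W\}.$$
To see that this set is nonempty, let $s\le t$ be the last time with $H_s=0$. Steps $s+1,\dots,t$ all play the same game. So $t-s$ is at most its number $r$ of remaining tickets at time $s$. Theorem 1(a) with $m=1$ gives $\Lambda_s\le2W/(r+1)$, so $s$ belongs to the set.

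Sum (10) and (8) over $s_0\le s<t$. Since $H_{s_0}=0$ and $\Lambda_s$ is nonincreasing,
$$E[H_t^2]\le3E\sum_{s_0\le s<t}X_{s+1}\le3E\sum_{s_0\le s<t}\Lambda_s\le3E[\Lambda_{s_0}(t-s_0)]\le6W.$$
Both bounds now follow from (9) and Jensen's inequality. ∎

## 6. Lower bounds on synthetic problems

### 6.1. Rare winning tickets

**Theorem 4.** *Let $m\ge1$ and $\varepsilon>0$.*

*(a) There are binary games, each with at least $m$ winning tickets, and a time $t\le\varepsilon N$ such that $G^*(t)\ge(\gamma_m-\varepsilon)G_O(t)$.*

*(b) Let $P$ be any policy that is told only the horizon, the sizes and the means, and observes its rewards. There are $m$-spread games with rewards in $[0,1]$ and a time $t$ such that $G^*(t)\ge(\gamma_m-\varepsilon)G_P(t)$.*

With Theorem 2, this shows that the suprema of $G^*/G_O$ and $G^*/G_{OS}$ over $m$-spread games both equal $\gamma_m$. Part (b) covers UCBWR. It also gives a sense in which O is optimal: no policy with the same information has a better worst-case ratio.

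**Proof.** Call a binary game *special* if it has $n>m$ tickets and $m$ winners. Scratch it until the first winner whose position $\tau$ satisfies $b_m(1-\tau/n)\ge b_k$, where $k$ is the number of winners left. Put $q_n=E[S_\tau]/E[\tau]$.

As $n\to\infty$, the positions of the winners divided by $n$ converge in law to uniform order statistics. The boundaries of the rule have probability zero under that law. Lemma 1 therefore gives $nq_n\to b_m$.

Given $t$ special games, apply this rule to one after another. Let $J\le t$ be the first number of games whose stopping times sum to at least $t$. Different games are independent and identically distributed, so the ordinary Wald identity applies to $J$. Completing these $J$ games would earn at least $q_nt$ in expectation. Interrupting the last one loses at most $m$. So whenever $t$ special games are present,
$$G^*(t)\ge q_nt-m.\tag{11}$$

(a) Take $t$ special games, and one binary game with $nt^2$ tickets and $mt^2+t$ winners. The remaining mean of the large game exceeds $m/n$ before each of the first $t$ draws. So O plays only that game, and $G_O(t)\le tm/n+1$. Compare with (11), choosing first $n$ and then $t$ large.

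(b) Take $t^3$ games of $n$ tickets each. Make a uniformly random set of $t$ of them special, and give every other ticket the value $m/n$. All games are $m$-spread, and they have the same size and mean.

Until $P$ touches a special game, it behaves as if all tickets had value $m/n$. In that run it visits at most $t$ games, independently of the special set. So it touches a special game with probability at most $t\cdot t/t^3=1/t$. For some choice of the special set, therefore, $G_P(t)\le tm/n+1$. Conclude as in (a). ∎

### 6.2. Conflicting horizons

Féraud and Urvoy ask for a policy that optimizes the gain uniformly in time. The next result shows that such a policy need not exist, even when the contents are known, and that Theorem 3 has the best possible order.

**Theorem 5.** *There is a constant $c>0$ such that the following hold for every $W\ge1$, with rewards in $[0,1]$ and pools at most $W$.*

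*(a) For every $K\ge2$, there are $K$ games and a time $t$ with $G^*(t)-G_O(t)\ge cK\sqrt W$.*

*(b) There are two games on which every horizon-free policy $P$, even one that knows their contents, satisfies $\max_t\{G^*(t)-G_P(t)\}\ge c\sqrt W$.*

**Proof.** Let $n$ be a large multiple of 1600. We use two games of $n$ tickets:

- game one is binary, with $n/2$ winners;
- every ticket of game two has value $\lambda=\frac12+\frac1{20\sqrt n}$.

For game one, let $F(t)=\max_{\tau\le t}E[S_\tau-\lambda\tau]$. For $t\le n$,
$$G^*(t)=\lambda t+F(t),\qquad G_P(t)=\lambda t+E\big[S_{n_1(t)}-\lambda n_1(t)\big].\tag{12}$$

Consider the rule that scratches half of game one, stops if $S_{n/2}>n/4$, and otherwise finishes the game. It has
$$E[S_\tau-\tau/2]=E[(S_{n/2}-n/4)^+].$$
By the hypergeometric central limit theorem, $(S_{n/2}-n/4)/\sqrt n$ converges to a centered normal law with variance $1/16$. The positive part of this limit has mean $1/(4\sqrt{2\pi})>0.09$. So for $n$ at least some $n_0$,
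$$F(n)\ge(0.09-0.05)\sqrt n=\sqrt n/25.\tag{13}$$

(a) Take $\lfloor K/2\rfloor$ copies of each game, adding an all-zero game if $K$ is odd. Let $t=\lfloor K/2\rfloor n$. Policy O plays only the copies of game two and earns $\lambda t$. Applying the rule above to each copy of game one, then filling the remaining time with game two, earns at least $\lambda t+\lfloor K/2\rfloor\sqrt n/25$.

(b) Take one copy of each game. Suppose that $P$ loses at most $\varepsilon\sqrt n$ at every time, and put $\ell=n/1600$.

At the short horizon $\ell$, the policy must mostly avoid game one. Indeed, Theorem 1(b) with $\rho=1/1600$ and $\sigma=1/2$ gives, for $\tau\le\ell$,
$$E[S_\tau-\lambda\tau]\le-\frac{E[\tau]}{40\sqrt n}.$$
Since $F(\ell)\ge0$, equation (12) implies
$$E[n_1(\ell)]\le40\varepsilon n.\tag{14}$$

At some later horizon, this delay is costly. By (13) and $F(0)=0$, some multiple $t\le n$ of $\ell$ satisfies
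$$F(t)-F(t-\ell)\ge\sqrt n/40000.$$
Let $\tau=n_1(t)$ and $\tau'=\min(\tau,t-\ell)$. Then $\tau-\tau'\le n_1(\ell)$. Let $M_k$ be the remaining mean of game one after $k$ draws. We have
$$E[S_\tau-\lambda\tau]\le F(t-\ell)+E\sum_{\tau'\le k<\tau}\big|M_k-\tfrac12\big|.$$
Since $E[(M_k-\frac12)^2]\le1/(4(n-k))$,
$$\sum_{k<n}E\big|M_k-\tfrac12\big|^{3/2}\le\sum_{r=1}^n(4r)^{-3/4}\le(4n)^{1/4}.$$
Hölder's inequality and (14) now give
$$E\sum_{\tau'\le k<\tau}\big|M_k-\tfrac12\big|\le(40\varepsilon n)^{1/3}(4n)^{1/6}=(80\varepsilon)^{1/3}\sqrt n.$$
The loss at time $t$ is at most $\varepsilon\sqrt n$, so $\varepsilon+(80\varepsilon)^{1/3}\ge1/40000$. Thus $\varepsilon$ is bounded below by an absolute constant.

Finally, all pools in these examples are at most $n$. For $W\ge n_0$, take the largest multiple $n$ of 1600 with $n\le W$; it is at least $W/2$. For $1\le W<n_0$, take $n=n_0$ and divide all rewards by $n_0$. This only changes the constant $c$. ∎

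## 7. Conclusion

Knowing the contents of scratch games can double the expected gain of the static and greedy benchmarks, and can do no more. For $m$-spread games the exact factor is $\gamma_m$. Since $\gamma_m-1$ has order $m^{-1/2}$, O and OS must be close whenever every game has many winners, which is consistent with the experiments of Féraud and Urvoy. For rewards in $[0,1]$ and pools at most $W$, the index policy reduces the worst-case additive loss from order $K\sqrt W$ to order $\sqrt W$, the best possible for a horizon-free policy.

Two constants remain undetermined. The best constant in Theorem 1(b) lies between 1 and 2, and Theorems 3 and 5(b) match only up to a constant factor.
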